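# Accuracy of Truncated SVD Updates for Graphs Growing in Random Order from a Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings of a growing graph are often kept current by appending the rows and columns of new vertices to a rank-$k$ SVD and truncating again. This Zha–Simon update is fast, but it approximates its own previous output, and the general bound on its error doubles with every truncation. We prove spectral-norm bounds that do not depend on the number of truncations. We assume that the vertices of a fixed $n\times n$ matrix arrive in uniformly random order and that the first $\gamma$ fraction, the seed, is decomposed exactly.

Let $d$ bound the squared row and column norms. With high probability, and for any batch sizes, the error is at most $\mathrm{poly}(1/\gamma)\,(\sigma_{k+1}+\sqrt d\log n)$. This needs no spectral gap and no oversampling. If the batches are small and the squared entries are at most $\gamma d/\log n$, the error is also at most $C^k(\sigma_{k+1}+\sqrt{d/\gamma}\log n)$, which is tight up to the factor $C^k\log n$. If in addition $\sigma_k$ exceeds the last bracket by a large constant factor, the error is $O(\sigma_{k+1}+\sqrt d\log n)$, with no dependence on $\gamma$.

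## 1 Introduction

The truncated singular value decomposition (SVD) of an adjacency matrix gives a representation of every vertex, and that of a rating matrix gives a representation of every user and item. These matrices grow in both dimensions, and decomposing them again after every arrival is too expensive.

The standard remedy is the update of Zha and Simon (1999). It appends the new rows or columns to the current rank-$k$ approximation and truncates back to rank $k$. Deng et al. (2024) carry out this update in time that depends only on the rank, the batch size and the number of new nonzeros. Their guarantee is that they reproduce the Zha–Simon iterate. It does not say how far that iterate is from the data.

Their experiments suggest that it stays close. They decompose half of a graph, add the other half in $\phi$ batches, and find almost the same residual for $\phi=10$ and $\phi=1000$. The elementary bound instead grows like $4^\phi$. The difficulty comes from growth on both sides. When only rows are added, the iterate is an orthogonal projection of the data. When rows and columns alternate, this structure is lost, and earlier errors affect what is discarded later.

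This paper bounds the error of the unmodified update under two-sided growth. The matrix is fixed in advance, its vertices arrive in random order, and a seed containing a $\gamma$ fraction of them is decomposed exactly.

**Contributions.** Below, $d$ bounds the squared row and column norms, so for a graph it is the maximum degree.

1. We express the sum of all discarded parts through a resolvent identity. It gives a deterministic bound that involves neither the number of truncations nor the smallest retained singular value.

2. For every matrix and every fixed batch schedule, we prove that the error is $\mathrm{poly}(1/\gamma)\,(\sigma_{k+1}+\sqrt d\log n)$ with high probability (Theorem 1). For constant $\gamma$ it is $O(\sigma_{k+1}\log n)$, provided that the $O(k\log^2n)$ vertices of high leverage are placed in the seed.

3. For small batches and bounded entries, we treat seeds of vanishing relative size. A large enough spectral gap above the sampling noise of the seed removes all dependence on $\gamma$ (Theorem 2). Without a gap, we determine the dependence on $\gamma$ for fixed $k$, up to a logarithm (Corollary 2 and Proposition 1).

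## 2 Background and Notations

Let $A\in\mathbb R^{n\times n}$ with $n\ge3$. It need not be symmetric. Vertex $j$ owns row $j$ and column $j$. A fixed set $H$ of *pinned* vertices, empty unless stated otherwise, is present from the start. The other $N=n-|H|$ vertices arrive in uniformly random order. Let $A^{(t)}$ be $A$ with all rows and columns set to zero except those of $H$ and of the first $t$ arrivals.

Fix batch ends $t_0<t_1<\dots<t_\phi=N$ with $t_0\ge\gamma N>0$. We write $\mathrm{SVD}_k(\cdot)$ for a best rank-$k$ approximation, with ties broken by any fixed rule. We study the following procedure in exact arithmetic.

> **Algorithm 1 (Zha–Simon updates).** Set $X\leftarrow\mathrm{SVD}_k(A^{(t_0)})$. For each batch:
> 1. Append its rows, restricted to the columns present, and set $X\leftarrow\mathrm{SVD}_k(X)$.
> 2. Append its columns, restricted to the rows now present, and set $X\leftarrow\mathrm{SVD}_k(X)$.

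Let $X^{(t)}$ be the iterate at batch end $t$, padded with zeros. A rectangular matrix $A'$ whose rows and columns arrive randomly interleaved is the case $A=\begin{pmatrix}0&A'\\0&0\end{pmatrix}$.

**Notations.** The norm $\|\cdot\|$ is spectral, and $\sigma_j=\sigma_j(A)$ with $\sigma_0=\infty$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $[M_s]_s$ for the horizontal concatenation of matrices $M_s$, and we use

$$\|[M_s]_s\|^2=\Big\|\sum_sM_sM_s^*\Big\|,\qquad \|[M_sM_s']_s\|\le\|[M_s]_s\|\max_s\|M_s'\|,$$

$$\Big\|\sum_sM_sM_s'^\top\Big\|\le\|[M_s]_s\|\,\|[M_s']_s\|.$$

### 2.1 Related Work

**One-sided growth.** Incremental SVD with a growing set of columns is treated by Brand (2006) and Baker et al. (2012). It performs well in practice (Desai et al., 2015), but it can fail in an adversarial order (Ghashami and Phillips, 2013). Eftekhari et al. (2018) analyze independent Gaussian columns and obtain an error ratio polynomial in the number of batches.

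**Two-sided growth.** Dhanjal et al. (2013) bound the effect of a graph update by perturbation theory. Zhang et al. (2018) monitor the accumulated error and restart when it is too large. Eini et al. (2026) develop further Rayleigh–Ritz trackers, and Levin et al. (2018) analyze the addition of a vertex to a frozen embedding of a random graph. We know of no earlier gap-free, a priori bound for Algorithm 1 that is independent of both $\phi$ and $\sigma_1$.

**Other algorithms.** Linear sketches (Clarkson and Woodruff, 2009) and, for row streams, Frequent Directions (Ghashami et al., 2015) work in any order, with errors governed by a Frobenius tail. Kacham and Woodruff (2024) approximate the top eigenvector from randomly ordered rows. Their separate treatment of heavy rows resembles our pinned vertices.

**Techniques.** The bordering formula for a resolvent is standard in random matrix theory, and Batson et al. (2012) use resolvents as potentials for a sequence of updates. We also use ridge leverage scores (Alaoui and Mahoney, 2015) and the idea that a random subset of rows predicts the rest (Cohen et al., 2015). Bounds that are insensitive to small retained singular values are a theme of dynamical low-rank approximation (Kieri et al., 2016).

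## 3 Methodology

Section 3.1 bounds the discarded parts deterministically. Section 3.2 uses the random order to apply that bound over a short window of arrivals. Section 3.3 states the theorems, and Section 3.4 compares them with earlier bounds. The proofs are in Appendix B.

### 3.1 A Resolvent Identity for the Discarded Parts

To treat rows and columns alike, we replace each matrix by its symmetric dilation, written in calligraphic type. For example, $\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Each vertex then has two coordinates, one on the row side and one on the column side.

A *step* is one of the two numbered lines of Algorithm 1. Consider consecutive steps $1,\dots,m$. Let $\Pi_s$ project onto the coordinates present after step $s$. Let the columns of $I_s$ be the standard basis vectors added by that step; they all lie on one side. With $M_s=\Pi_{s-1}\mathcal AI_s$, the step reads

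$$\mathcal X_s+\mathcal D_s=\mathcal X_{s-1}+M_sI_s^\top+I_sM_s^\top,\qquad \mathcal X_s\mathcal D_s=0,$$

where $\mathcal D_s$ is the discarded part. The error $\mathcal E_s=\Pi_s\mathcal A\Pi_s-\mathcal X_s$ satisfies $\mathcal E_s=\mathcal E_{s-1}+\mathcal D_s$.

The matrix being truncated differs from a submatrix of $A$ by the old error. Hence

$$\|\mathcal E_s\|\le2\|\mathcal E_{s-1}\|+\sigma_{k+1}.\tag{1}$$

Improving on (1) requires cancellation among the $\mathcal D_s$. A first-order expansion of $\mathcal D_s$ contains the pseudoinverse of the iterate, which can be arbitrarily large. We use a resolvent at an imaginary point, which always has norm at most one.

**Definition 1.** For $\eta>0$, let

$$G_s=(I+\mathrm i\mathcal X_s/\eta)^{-1}\Pi_s,\qquad Z_s=G_{s-1}M_s/\eta,\qquad \Psi_s=I_s-\mathrm iZ_s.$$

**Lemma 1.** With $K_s=(I+Z_s^*Z_s)^{-1}$ and $J_s=I-(I+\mathrm i\mathcal D_s/\eta)^{-1}$,

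$$G_s-G_{s-1}=\Psi_sK_s\Psi_s^\top+J_s,\qquad \|\mathcal D_s\|\le\eta\|Z_s\|.$$

The identity telescopes. Its real part controls the squares of the discarded parts, and its imaginary part controls their signed sum.

**Lemma 2 (Accumulated error).** Suppose $\|[Z_s]_{s\le m}\|\le1$. For a real matrix $U$ with $2n$ rows, put $g=\max_{0\le s\le m}\|G_sU\|$ and $\psi=\|U^\top[\Psi_s]_{s\le m}\|$. Then

$$\|U^\top(\mathcal E_m-\mathcal E_0)\|\le5\eta(g+\psi),$$

$$\|U^\top[\mathcal D_s]_s\|\le2\eta(g+\psi),\qquad\|U^\top[G_s-G_{s-1}]_s\|\le3(g+\psi).$$

For $U=I$ we have $g+\psi\le3$.

### 3.2 Bounding the Error over a Window

Fix $\delta=10^{-6}$ and $\alpha=c_0/\log^2n$, where $c_0$ is a small enough absolute constant.

**Definition 2.** A *window* is a run of batches from time $\tau$ to time $\tau'$ with $\tau'-\tau\le\delta\tau'$. For $\theta>0$, a vertex is *$\theta$-light* for $\mathcal A$ if both of its coordinates $u$ satisfy

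$$\|(\mathcal A^2+\theta^2I)^{-1/2}\mathcal Ae_u\|^2\le\alpha.$$

In particular, a vertex is $\theta$-light if its row and column have squared norm at most $\alpha\theta^2$.

**Lemma 3 (One window).** Fix a window with steps $1,\dots,m$, and condition on the *set* of the first $\tau'$ arrivals. Let $\mathcal A$ now denote the dilation of $A^{(\tau')}$, and suppose that these arrivals are all $\theta$-light for it. Fix a matrix $U$ of orthonormal eigenvectors of $\mathcal A$ whose eigenvalues have absolute value at least $\lambda>0$.

Let a number $\beta\ge\theta$ and an orthogonal projector $P\preceq\Pi_0$ be determined by the first $\tau$ arrivals. Except with probability $n^{-8}$, the conditions

$$\|\mathcal E_0P\|\le\beta,\qquad\|\Pi_0\mathcal A(\Pi_0-P)\|\le\beta\tag{2}$$

imply both of the following:

- **(a)** $\|\mathcal E_s-\mathcal E_0\|\le15\beta$ for all $s\le m$.
- **(b)** $\|\mathcal E_mU\|\le\|\mathcal E_0P\|+(2\|\mathcal E_0\|+200\beta)\beta/\lambda$.

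With $P=\Pi_0$, part (a) says that a window costs a constant factor, however many truncations it contains. With $P$ the leading spectral projector, part (a) says that only the error on the leading subspace produces new error. Part (b) says that this portion of the error grows only at second order.

### 3.3 Main Result

**Theorem 1 (Any matrix and any batch sizes).** Define $d$ in either of the following ways.

- **(a)** Let $d$ be the largest squared norm of a row or column of $A$.
- **(b)** Suppose that the top-$k$ singular vectors of $A$ satisfy $\|U_k^\top e_j\|^2,\|V_k^\top e_j\|^2\le c\gamma/\log^2n$ for all $j\notin H$. Let $d$ be the largest squared norm of a row or column of $A-\mathrm{SVD}_k(A)$.

Then, with probability at least $1-1/n$, at every batch end $t$,

$$\|A^{(t)}-X^{(t)}\|\le C\,(t/t_0)^C\big(\sigma_{k+1}+\sqrt d\log n\big).$$

In case (b) we have $d\le\sigma_{k+1}^2$, so the bound is purely relative.

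**Corollary 1.** Let $\gamma$ be constant. For every $A$ and $k$ there is a set $H$ of $O(k\log^2n)$ vertices such that, with $H$ pinned and with probability at least $1-1/n$,

$$\|A-X^{(N)}\|=O(\log n)\,\sigma_{k+1}.$$

On this event, for every $k'\le k/2$,

$$\|A-\mathrm{SVD}_{k'}(X^{(N)})\|_F\le\Big(1+O\big(\sqrt{k'/k}\,\log n\big)\Big)\|A-\mathrm{SVD}_{k'}(A)\|_F.$$

The next theorem lets the graph grow by an unbounded factor at no further cost.

**Theorem 2 (Small seeds).** There is an absolute constant $\kappa$ with the following property. Let $H=\emptyset$, and assume:

1. Every batch ending at time $t$ has at most $\delta t$ vertices.
2. The rows and columns of $A$ have squared norm at most $d$, and $A_{ij}^2\le\gamma d/\log n$ for all $i,j$.
3. For some $0\le r\le k$, we have $\sigma_r\ge\kappa\big(\sigma_{r+1}+\sqrt{d/\gamma}\,\log n\big)$.

Then, with probability at least $1-1/n$, at every batch end $t=pn$,

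$$\|A^{(t)}-X^{(t)}\|\le C\big(p\,\sigma_{r+1}+\sqrt{pd}\,\log n\big).$$

For an unweighted graph, the entry condition reads $\gamma d\ge\log n$. Consider a graph with $\sigma_k=\Omega(d)$, $\sigma_{k+1}=O(\sqrt d)$ and $d\gg\log^2n$, as is typical of well-separated communities. Theorem 2 applies with $\gamma=O(\log^2n/d)$. A seed of degree $O(\log^2n)$ therefore suffices for final error $O(\sqrt d\log n)$, with no restart.

**Corollary 2 (Small seeds without a gap).** Let $H=\emptyset$ and $k\ge1$. Under assumptions 1 and 2 alone, with probability at least $1-1/n$,

$$\|A-X^{(n)}\|\le C^k\big(\sigma_{k+1}+\sqrt{d/\gamma}\,\log n\big).$$

### 3.4 Error Bounds Compared with Previous Analyses

Table 1 lists the final errors, with absolute constant factors omitted.

**Table 1.** Error after $\phi$ batches, in spectral norm unless stated otherwise.

| Analysis | Assumptions | Error |
|---|---|---|
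| Inequality (1) | none | $4^\phi\sigma_{k+1}$ |
| Eftekhari et al. (2018) | Gaussian columns, one-sided growth | Frobenius ratio polynomial in $\phi$ |
| Theorem 1(a) | random order | $\gamma^{-C}(\sigma_{k+1}+\sqrt d\log n)$ |
| Theorem 1(b) | random order, high leverage pinned | $\gamma^{-C}\sigma_{k+1}\log n$ |
| Corollary 2 | random order, small batches and entries | $C^k(\sigma_{k+1}+\sqrt{d/\gamma}\log n)$ |
| Theorem 2 | as in Corollary 2, with a gap at $k$ | $\sigma_{k+1}+\sqrt d\log n$ |

Our bounds concern the iterates, so they hold for any exact implementation. That of Deng et al. (2024) processes $s$ vertices with $z$ nonzeros in time $O(z(k+s)^2+(k+s)^3)$.

## 4 A Hard Instance

One family of graphs shows that both the size of the seed and its randomness matter.

**Proposition 1.** Fix $k\ge1$ and let $d\to\infty$. Let $A$ be the adjacency matrix of the disjoint union of $d$ stars with $d$ leaves each and a clique on $h\le d$ vertices, so that $\sigma_{k+1}=\sqrt d$. Use batches of one vertex.

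- **(a)** Let $d^{-1/3}\le\gamma\le1$, $t_0=\lceil\gamma n\rceil$ and $h=\lfloor\frac14\sqrt{d/\gamma}\rfloor$. In random order, with probability $1-o(1)$, the final error is at least $\frac15\sqrt{d/\gamma}$.
- **(b)** Let $h=\lfloor d/4\rfloor$, and let the seed consist of all the stars. Then the final error is at least $h-1$.

The graphs in part (a) satisfy assumptions 1 and 2 of Theorem 2. Thus Theorem 1 must lose a power of $1/\gamma$, and Corollary 2 is tight up to the factor $C^k\log n$. Taking $\gamma=d^{-1/3}$ shows that the term $\sqrt{d/\gamma}\log n$ in assumption 3 is necessary up to a factor $O(\log n)$. Part (b) shows that the error can be $\Omega(d)$ in an adversarial order, even when the seed holds almost every vertex.

## 5 Conclusion

When vertices arrive in random order after an exactly decomposed seed, the error of the Zha–Simon update is bounded independently of the number of updates. The constants are large and have not been optimized, so the results are asymptotic. They do not cover weight updates or the Lanczos and randomized variants of the update. Whether the factor $C^k$ in Corollary 2 can be replaced by a constant remains open.

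## A Concentration Inequalities

Let $V_1,V_2,\dots$ be finitely many random positive semidefinite Hermitian matrices of dimension $D\le2n$ and norm at most $L$. Suppose that one of the following holds:

- They are drawn uniformly without replacement from a fixed list, and $\bar V=\mathbb E\sum_qV_q$.
- They are adapted to a filtration, and $\bar V=\sum_q\mathbb E_{q-1}V_q$.

Then, for fixed $\mu\ge0$ and $x>0$,

$$\Pr\Big[\big\|\textstyle\sum_qV_q-\bar V\big\|\ge x\ \text{ and }\ \|\bar V\|\le\mu\Big]\le2D\exp\Big(-\frac{x^2}{2L\mu+2Lx/3}\Big).$$

The first case is the matrix Bernstein inequality (Tropp, 2012; Gross and Nesme, 2010). The second is the matrix Freedman inequality (Tropp, 2011). In both, the variance is bounded using $V_q^2\preceq LV_q$. Hence there is an absolute constant $C_0$ such that, except with probability $n^{-10}$,

$$\|\bar V\|\le\mu\quad\Longrightarrow\quad\Big\|\sum_qV_q-\bar V\Big\|\le\mu/4+C_0L\log n.\tag{3}$$

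## B Omitted Proofs

**Proof of Lemma 1.** From the definition,

$$G_s^\top=G_s,\qquad\|G_s\|\le1,\qquad \operatorname{Re}G_s=G_s^*G_s,\qquad G_s\mathcal X_s=-\mathrm i\eta(\Pi_s-G_s).\tag{4}$$

The matrix $\operatorname{Im}G_{s-1}$ is an odd function of a dilation, so it exchanges the two sides. The columns of $M_s$ lie on one side. Therefore

$$M_s^\top G_{s-1}M_s=M_s^\top(\operatorname{Re}G_{s-1})M_s=\eta^2Z_s^*Z_s.$$

The Schur complement of the old coordinates in $I+\mathrm i(\mathcal X_s+\mathcal D_s)/\eta$, restricted to the coordinates present, is thus $K_s^{-1}$. Block inversion gives

$$\big(I+\mathrm i(\mathcal X_s+\mathcal D_s)/\eta\big)^{-1}\Pi_s=G_{s-1}+\Psi_sK_s\Psi_s^\top.$$

Since $\mathcal X_s\mathcal D_s=0$, the left side equals $G_s-J_s$.

For the inequality, let $Q$ project onto $\ker\mathcal X_{s-1}$. Then $QM_s=\eta QZ_s$. This is the component of the new rows or columns outside the row or column space of the old iterate. Removing it leaves a matrix of rank at most $k$. Hence $\|\mathcal D_s\|\le\|QM_s\|\le\eta\|Z_s\|$. ∎

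**Proof of Lemma 2.** The matrix $[I_s]_s$ has orthonormal columns, so $\|[\Psi_s]_s\|\le2$. This gives $g+\psi\le3$ for $U=I$. Also $\|K_s\|\le1$ and $\|\mathcal D_s\|\le\eta$. Summing the identity of Lemma 1,

$$\sum_sJ_s=G_m-G_0-\sum_s\Psi_sK_s\Psi_s^\top.\tag{5}$$

In particular, $\|U^\top\sum_sJ_s\|\le2g+2\psi$. Next,

$$\operatorname{Re}J_s=J_sJ_s^*=\mathcal D_s^2(\eta^2I+\mathcal D_s^2)^{-1},\qquad\operatorname{Im}J_s=\eta\mathcal D_s(\eta^2I+\mathcal D_s^2)^{-1}.$$

Multiply (5) by $U^\top$ and $U$ and take real parts. By (4),

$$U^\top\Big(\sum_sJ_sJ_s^*\Big)U\preceq(g^2+\psi^2)I.$$

So $\|U^\top[J_s]_s\|\le g+\psi$, and the case $U=I$ gives $\|[J_s]_s\|\le3$.

The first claim follows from $\mathcal D_s=\eta\operatorname{Im}J_s+J_s\mathcal D_sJ_s^*$, which yields

$$\Big\|U^\top\sum_s\mathcal D_s\Big\|\le\eta(2g+2\psi)+3\eta(g+\psi).$$

The second follows from $\mathcal D_s=-\mathrm iJ_s(\eta I+\mathrm i\mathcal D_s)$. For the third, Lemma 1 gives the bound $2\psi+(g+\psi)$. ∎

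**Proof of Lemma 3.** Under the conditioning, the order of the $\tau'$ arrivals is uniform. Let $w=\tau'-\tau$.

*Step 1: the old vertices predict the new ones.* For an arrival $j$, let $\Gamma_j$ be the sum of $y_uy_u^\top$ over its two coordinates, where $y_u=(\mathcal A^2+\theta^2I)^{-1/2}\mathcal Ae_u$. Then $\|\Gamma_j\|\le2\alpha$ and $\sum_j\Gamma_j\preceq I$.

Let $\Sigma_q$ be the sum of $\Gamma_j$ over the last $q$ arrivals. By (3), except with probability $wn^{-10}$, we have $\|\Sigma_q\|\le2q/\tau'+2C_0\alpha\log n$ for all $q\le w$. For small $c_0$ this implies

$$\|\Sigma_w\|\le3\delta,\qquad\sum_{q\le w}\|\Sigma_q\|/q\le3\delta.\tag{6}$$

The first inequality in (6) and the conditions (2) are determined before the window. We assume them from now on. Then

$$T:=\mathcal A\Pi_0\mathcal A+\theta^2I\succeq\tfrac12(\mathcal A^2+\theta^2I).\tag{7}$$

Define the $4n\times2n$ matrix $F=\begin{pmatrix}\theta I\\\Pi_0\mathcal A\end{pmatrix}T^{-1}\mathcal A$. It satisfies

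$$\mathcal A=[\theta I,\ \mathcal A\Pi_0]\,F,\qquad F^\top F=\mathcal AT^{-1}\mathcal A\preceq2\mathcal A(\mathcal A^2+\theta^2I)^{-1}\mathcal A.$$

Thus $\|F\|\le\sqrt2$. The columns $F_S$ belonging to any set $S$ of arrivals satisfy $\|F_S\|^2\le2\|\sum_{j\in S}\Gamma_j\|$. In particular, $\|FI_s\|\le3\sqrt\delta$ for every step of the window.

*Step 2: multipliers that depend on the past.* Let $W_0,\dots,W_m$ have at most $2n$ rows, with $W_s$ determined by the arrivals up to step $s$. Let $\omega>0$ be determined before the window. We claim that, except with probability $n^{-10}$, (6) implies the following. For every $l<m$ with $\max_{s\le l}\|W_s\|\le\omega$,

$$\|[W_{s-1}FI_s]_{s\le l+1}\|\le3\sqrt\delta\,\Big(\omega+\|[W_s-W_{s-1}]_{1\le s\le l}\|\Big).\tag{8}$$

For each vertex $j$ of the window, let $\widehat W_j$ be the value of $W/\omega$ at the start of its batch. Replace it by zero if its norm exceeds one. This matrix is determined before $j$ is revealed.

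The matrices $V_j=\widehat W_jF_jF_j^\top\widehat W_j^*$ have norm at most $4\alpha$. When $q$ vertices remain, the conditional mean of the next one has norm at most $2\|\Sigma_q\|/q$. Applying (3) with $\mu=6\delta$ gives $\|\sum_jV_j\|\le9\delta$.

This accounts for the term $3\sqrt\delta\,\omega$ in (8), with every multiplier frozen at the start of its batch. Freezing changes nothing in a row step. In a column step $s$ it omits $(W_{s-1}-W_{s-2})FI_s$. These omitted terms involve distinct increments of $W$, and $\|FI_s\|\le3\sqrt\delta$. This proves (8).

*Step 3: part (a).* Take $\eta=\beta$, and put $\widetilde P=[0,\ P]$ and $B=[\theta I,\ \mathcal A(\Pi_0-P)]$. Then $\mathcal A=(B+\mathcal A\widetilde P)F$. By (7) and (2),

$$\|\mathcal A(\Pi_0-P)\|\le2\beta,\qquad\|B\|\le3\beta.\tag{9}$$

We have $G_s\mathcal A\widetilde P=G_s(\mathcal X_s+\mathcal E_s)\widetilde P$. Using (4), we obtain $G_s\mathcal A=\beta W_sF$, where

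$$W_s=G_sB_s-\mathrm i\widetilde P,\qquad B_s=(B+\mathcal E_s\widetilde P)/\beta+\mathrm i\widetilde P.$$

In particular, $Z_s=W_{s-1}FI_s$. Since $G_s\mathcal D_s=\mathcal D_s$,

$$W_s-W_{s-1}=(G_s-G_{s-1})B_{s-1}+\mathcal D_s\widetilde P/\beta.\tag{10}$$

We show by induction on $l$ that $\|[Z_s]_{s\le l}\|\le1$. The case $l=0$ is empty. Suppose it holds for some $l<m$. For all $s\le l$, Lemma 2 gives

$$\|\mathcal E_s-\mathcal E_0\|\le15\beta,\qquad\|B_s\|\le20,\qquad\|W_s\|\le21.$$

Lemma 2 and (10) also give $\|[W_s-W_{s-1}]_{1\le s\le l}\|\le9\cdot20+6=186$. By (8) with $\omega=21$,

$$\|[Z_s]_{s\le l+1}\|\le3\sqrt\delta\,(21+186)<1.$$

This completes the induction. The three bounds above therefore hold for all $s\le m$, which proves (a).

*Step 4: part (b).* Write $\mathcal AU=U\Lambda$, and define $g,\psi$ as in Lemma 2. From $G_sU=\beta W_sFU\Lambda^{-1}$ we get $g\le30\beta/\lambda$. Moreover,

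$$U^\top I_s=\Lambda^{-1}U^\top\mathcal AI_s=(\Lambda^{-1}U^\top B+U^\top\widetilde P)FI_s.$$

The term $U^\top\widetilde P$ cancels when we subtract $\mathrm iU^\top Z_s$. Hence

$$U^\top\Psi_s=W'_{s-1}FI_s,\qquad W'_s=\Lambda^{-1}U^\top B-\mathrm iU^\top G_sB_s.$$

Here $\|W_s'\|\le3\beta/\lambda+20g\le603\beta/\lambda$. The increments of $W'$ are $-\mathrm iU^\top(W_s-W_{s-1})$. By (10) and Lemma 2, their concatenation has norm at most $62(g+\psi)$. A second use of (8) gives

$$\psi\le0.003\,\big(603\beta/\lambda+62(g+\psi)\big),$$

so $\psi\le10\beta/\lambda$. Lemma 2 now yields $\|(\mathcal E_m-\mathcal E_0)U\|\le200\beta^2/\lambda$.

Finally, $\mathcal E_0U=\mathcal E_0PU+\mathcal E_0(\Pi_0-P)\mathcal AU\Lambda^{-1}$. By (9), its norm is at most $\|\mathcal E_0P\|+2\|\mathcal E_0\|\beta/\lambda$. This proves (b). The total failure probability is at most $(w+2)n^{-10}\le n^{-8}$. ∎

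**Proof of Theorem 1.** Cut the batches into segments with endpoints $t_0=\tau_0<\tau_1<\cdots$. Each segment is the longest window starting at the current endpoint, or the next batch alone if no window starts there. By maximality,

$$\tau_{a+2}>(1+\delta)\tau_a.\tag{11}$$

So time $t$ lies in one of the first $2+2\log_{1+\delta}(t/t_0)$ segments.

Put $\theta=\sigma_{k+1}+2\sqrt{d/\alpha}$. If $\theta=0$, the error is zero by (1). Otherwise, we claim that for every $t\ge t_0$, all arrivals up to $t$ are $\theta$-light for $\mathcal A^{(t)}$. In case (a) this follows from the row and column norms.

In case (b), let $\mathcal U=\operatorname{diag}(U_k,V_k)$, and let $\Pi$ project onto the coordinates present at time $t$. Apply (3) to the contributions of the first $t_0$ arrivals to $\mathcal U^\top\mathcal U=I$. Their sum deviates from its mean by at most $t_0/(2N)$ when $c$ is small. Pinned vertices contribute in full. Hence, except with probability $n^{-10}$, we have $\mathcal U^\top\Pi\,\mathcal U\succeq\frac\gamma2I$ for all $t\ge t_0$.

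Let $u$ be a coordinate of an arrival up to $t$, and let $x$ be the projection of $e_u$ onto the range of $\Pi\,\mathcal U$. For small $c$,

$$\|x\|^2\le\frac2\gamma\|\mathcal U^\top e_u\|^2\le\alpha/16.$$

The vector $e_u-x$ lies in the range of $\Pi$ and is orthogonal to $\mathcal U$. So $\mathcal A$ acts on it as the dilation of $A-\mathrm{SVD}_k(A)$ does. It follows that $\mathcal A^{(t)}e_u=\mathcal A^{(t)}x+\theta y$ with

$$\|y\|\le(\sqrt d+\sigma_{k+1}\|x\|)/\theta\le\tfrac34\sqrt\alpha.$$

The norm in Definition 2 is at most $\|x\|+\|y\|\le\sqrt\alpha$, which proves the claim.

The initial error is at most $\sigma_{k+1}\le\theta$. In each segment, let $\beta$ be the maximum of $\theta$ and the error at its start. In a window, Lemma 3(a) with $P=\Pi_0$ bounds the error by $16\beta$. In a lone batch, (1) bounds it by $7\beta$. The error in the $a$-th segment is therefore at most $16^a\theta$. The count of segments and a union bound finish the proof. ∎

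**Proof of Corollary 1.** Pin the vertices that violate the hypothesis of Theorem 1(b). The left and right leverages each sum to $k$, so there are at most $2k\log^2n/(c\gamma)$ such vertices. The first claim follows from $d\le\sigma_{k+1}^2$.

For the second, write $X=X^{(N)}$, $X'=\mathrm{SVD}_{k'}(X)$ and $A'=\mathrm{SVD}_{k'}(A)$. Put $f=\|A-X'\|_F$ and $f_*=\|A-A'\|_F$. Expanding $\|X-X'\|_F^2\le\|X-A'\|_F^2$ gives

$$f^2-f_*^2\le2\langle X-A,\ X'-A'\rangle\le2\sqrt{2k'}\,\|A-X\|\,(f+f_*).$$

Hence $f\le f_*+2\sqrt{2k'}\|A-X\|$. Now use $\sigma_{k+1}\le f_*/\sqrt{k-k'}$. ∎

**Proof of Theorem 2.** Put $\Theta(p)=p\sigma_{r+1}+\sqrt{pd}\log n$. By assumption 3, $p\sigma_r\ge\kappa\Theta(p)$ for all $p\ge\gamma$.

*Step 1: every prefix inherits the gap.* The estimates in this step are of a standard kind (see Rudelson and Vershynin, 2007). Let $S_t$ be the $n\times n$ projector onto the first $t=pn\ge t_0$ arrivals. Let $U_r,V_r$ hold the top $r$ singular vectors of $A$, and let $R=A-\mathrm{SVD}_r(A)$.

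The rows of $U_r$ and $V_r$ have squared norm at most $d/\sigma_r^2\le\gamma/(\kappa\log n)^2$. The rows and columns of $R$ have squared norm at most $d$. For large $\kappa$, applications of (3) give the following for all $t\ge t_0$, except with probability $n^{-6}$:

- Every row and column of $A$, restricted to $S_t$, has squared norm at most $Cpd$.
- The eigenvalues of $U_r^\top S_tU_r$ and $V_r^\top S_tV_r$ lie in $[p/2,\,3p/2]$.
- Both $\|RS_t\|^2$ and $\|S_tR\|^2$ are at most $C(p\sigma_{r+1}^2+d\log n)$.

Since $R=A(I-V_rV_r^\top)=(I-U_rU_r^\top)A$, the first two items show that the restricted rows and columns of $R$ also have squared norm at most $Cpd$.

We claim that $\|S_tRS_t\|\le C\Theta(p)$. This is immediate for $p>1/2$. For $p\le1/2$, order the vertices by arrival as $j_1,j_2,\dots$, and split the matrix into its diagonal and its two strict triangles. The diagonal has norm at most $C\sqrt{pd}$.

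The lower triangle has rows $x_q=S_{q-1}R^\top e_{j_q}$ for $q\le t$. The conditional mean of $x_qx_q^\top$ has norm at most $2\|RS_t\|^2/n$. Apply the adapted case of (3) to these matrices, replacing a term by zero if $\|x_q\|^2>Cpd$. On the event above no term is replaced, and except with probability $n^{-10}$,

$$\Big\|\sum_{q\le t}x_qx_q^\top\Big\|\le C(p^2\sigma_{r+1}^2+pd\log n).$$

The upper triangle is handled in the same way, which proves the claim.

By Weyl's inequality, there is an absolute $C_1$ such that, for all large enough $\kappa$,

$$\sigma_{r+1}(A^{(t)})\le C_1\Theta(p),\qquad\sigma_r(A^{(t)})\ge\tfrac p2\sigma_r-C_1\Theta(p)\ge\tfrac\kappa4\Theta(p).\tag{12}$$

After enlarging $C_1$, the first item also shows that every vertex is $C_1\Theta(p)$-light for $\mathcal A^{(t)}$.

*Step 2: two coupled recurrences.* Use the segments from the proof of Theorem 1. By assumption 1, all of them are windows. Put $\theta_a=C_1\Theta(\tau_a/n)$ and $\kappa'=\kappa/(4C_1)$. The function $\Theta(p)/\sqrt p$ is nondecreasing, so (11) gives

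$$\sum_{a'\le a}\theta_{a'}\le C_2\theta_a\tag{13}$$

for an absolute $C_2$.

Let $P_a$ be the spectral projector of $\mathcal A^{(\tau_a)}$ for the eigenvalues of absolute value greater than $\theta_a$. By (12), all of these have absolute value at least $\kappa'\theta_a$. With $\mathcal E$ the error at time $\tau_a$, put $\varepsilon_a=\|\mathcal E\|$ and $b_a=\|\mathcal EP_a\|$. Since $r\le k$, we have $b_0\le\varepsilon_0\le\theta_0$.

We show by induction that $b_a\le2\theta_a$. Assume this for all earlier indices. Apply Lemma 3 to window $a$ with

$$P=P_{a-1},\qquad\theta=\theta_a,\qquad\beta=2\theta_a,\qquad\lambda=\kappa'\theta_a,$$

and with $U$ an eigenbasis of the range of $P_a$. The conditions (2) hold by the induction hypothesis and the definition of $P_{a-1}$. We obtain

$$\varepsilon_a\le\varepsilon_{a-1}+30\theta_a,\qquad b_a\le b_{a-1}+\frac{4\varepsilon_{a-1}+800\theta_a}{\kappa'}.$$

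Summing the first recurrence with (13) gives $\varepsilon_a\le30C_2\theta_a$. Summing the second then gives

$$b_a\le\theta_0+\frac{C_2(120C_2+800)}{\kappa'}\,\theta_a\le2\theta_a$$

for a large enough absolute $\kappa$. This closes the induction.

By Lemma 3(a), the bound $30C_2\theta_a$ holds throughout window $a$, and $\Theta$ changes by at most a factor of two within a window. A union bound completes the proof. ∎

**Proof of Corollary 2.** Put $\nu=\sqrt{d/\gamma}\log n$. Let $r\le k$ be the largest index satisfying assumption 3; the index $0$ always does. For $r<j\le k$ we have $\sigma_j+\nu\le(\kappa+1)(\sigma_{j+1}+\nu)$. Hence $\sigma_{r+1}\le(\kappa+1)^k(\sigma_{k+1}+\nu)$. Apply Theorem 2. ∎

**Pro of of Proposition 1.** In part (a), the expected number of star centers in the seed is at least $\gamma d$. The expected numbers of leaves per star and of clique vertices in the seed are $(1+o(1))\gamma d$ and $(1+o(1))\gamma h$. All three tend to infinity.

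With probability $1-o(1)$, the seed therefore contains at least $k$ centers with at least $\gamma d/2$ leaves each, and at most $2\gamma h$ clique vertices. Its star block then has $k$ singular values of size at least $\sqrt{\gamma d/2}$, while its clique block has norm at most $\frac12\sqrt{\gamma d}$. So the initial iterate vanishes on the rows and columns of the clique.

The value $\sigma_k(X)$ never decreases, because the old iterate is a submatrix of the matrix being truncated. Each later clique row or column has norm at most $\sqrt h\le\frac12\sqrt{\gamma d}$, where we use $\gamma\ge d^{-1/3}$. It forms a separate block with norm below $\sigma_k(X)$, so it is discarded. Steps that add star vertices keep the clique block zero. The final error is thus at least $h-1\ge\frac15\sqrt{d/\gamma}$ for large $d$.

In part (b), we have $\sigma_k(X)=\sqrt d$, and every clique row or column has norm at most $\sqrt d/2$. The same argument applies. ∎
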